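# Move On, Don't Wait: Trading Network Growth for Markov Mixing in Decentralized Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic approximation waits for two things: messages must cross the network, and Markovian samples must mix. We show that fast neighborhood growth compensates for slow mixing, and we quantify the exchange. We consider $m$ agents with independent sample streams and an averaged operator that contracts in a general norm, with horizon $\kappa$. Each sampled operator can be evaluated at several points, but only while it is current. Let $D$ be the diameter and $\theta$ the mixing time in communication steps. When the local mean operators differ only by offsets, our algorithm replaces the usual cost $\kappa(D+\theta)$ by $D+\theta+\kappa\Gamma$, up to logarithms and Lipschitz and norm constants, plus a statistical term proportional to $\theta/m$. The factor $\Gamma$ depends jointly on ball volumes and $\theta$. It is at most $\sqrt{\min\{D,\theta\}}$ on every graph and is bounded on square grids. We also treat heterogeneous dynamics. In the $\ell_\infty$ norm and high dimension, we prove lower bounds that match up to logarithms on graphs of uniform growth, provided that $\theta\le D$ or the heterogeneity is $O(1/\kappa)$, and that the noise has Lipschitz constant between $16/\kappa$ and $1$.

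## 1 Introduction

Stochastic approximation (SA) computes fixed points from noisy evaluations. In its decentralized form, $m$ agents on a graph solve

$$x=\bar F(x):=\frac1m\sum_{i=1}^m\bar F_i(x), \tag{1}$$

where agent $i$ observes $\bar F_i$ through a Markov chain. Suppose that $\bar F$ is a $\beta$-contraction, and put $\kappa=1/(1-\beta)$. The agents observe $H$ samples per communication step, so a chain with mixing time $\tau$ needs $\theta=\tau/H$ steps to forget its state. A method that waits for a network average and a fresh sample at each of $\kappa$ iterations spends $\kappa(D+\theta)$ steps on a graph of diameter $D$.

Cao, Sun and Xu [1] analyze local SA for (1) when only the average is contractive, in an arbitrary norm. Their theorem needs a network mixing factor of order at most $1/(\sqrt m(1+\theta))$, up to logarithms. They interpret this as a tradeoff in which better connectivity permits slower sampling. The condition, however, is only sufficient, and it concerns one algorithm. Is there such a tradeoff in the problem itself, and what is it?

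We show that there is one. Let $V(r)$ be the smallest number of agents in a ball of radius $r$, and define

$$S(r)=V(r)\Big(1+\frac{r+1}{\theta}\Big),\qquad \Gamma=\max_{0\le r<D}\frac{r+1}{\sqrt{S(r)}}. \tag{2}$$

Roughly $S(r)$ independent samples can reach an agent in $r+1$ steps, and they can support about $\sqrt{S(r)}$ iterations. Thus $\Gamma$ is the time per iteration at the worst scale. Our algorithm attains this pace at all scales simultaneously.

**Table 1:** Communication steps for error $\varepsilon$, up to logarithms. Lipschitz and norm constants are suppressed. Here $\rho$ is the gossip mixing factor, $B$ and $\sigma$ are noise bounds, and $\zeta$ measures heterogeneity. The first row suppresses $\kappa$, bounds root-mean-square error, and needs only gossip and one evaluation per sample.

| Method | Steps |
|---|---|
| Local SA with FastMix [1] | $(1-\rho)^{-1/2}(1+\theta+B^2/\varepsilon^2)$ |
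| Picard iteration with a fresh network-wide batch per iteration | $\kappa(D+\theta)+\theta\kappa^3(1+\sigma^2/\varepsilon^2)/m$ |
| Theorem 1 | $(1+\kappa\zeta)(D+\theta)+\kappa\Gamma+\theta\kappa^2(1+\sigma^2/\varepsilon^2)/m$ |

**Contributions**

- We propose Roam-SA, which moves the computation to agents whose samples are still independent of the iterate. Its guarantee holds on every connected graph, for nonlinear Lipschitz operators. In $\ell_2$ it does not depend on the dimension, and in $\ell_\infty$ the dependence is logarithmic.
- We give an iteration whose displacement over $n$ updates is at most $O(n\log\kappa)$ times its error level, in every norm. It lets us combine logarithmically many scales at polylogarithmic cost.
- We prove an $\ell_\infty$ lower bound for all randomized algorithms in the same oracle model, with unlimited message size. Corollary 1 gives conditions under which the two bounds match. In particular, $\sqrt{\min\{D,\theta\}}$ is the correct worst-case factor up to logarithms.

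## 2 Related works

Finite-time bounds for decentralized SA with Markovian noise appear in [2] for Euclidean geometry, in [3] for locally contractive operators, and in [1] under average-only contraction. With a central server, [4] proves linear speedup under Markovian sampling, and [5] studies the communication needed by federated Q-learning. For one agent, the role of the mixing time is studied in [6, 7]. Variance-reduced fixed-point methods in normed spaces include [8, 9].

Standard network lower bounds multiply an iteration count by a network delay [10]. Under similarity, [11] proves a bound of this form for saddle-point problems, and our heterogeneity term is its counterpart. Neighborhood sizes enter the analyses of stochastic gradient methods in [12, 13], and near-optimal rates for decentralized stochastic convex optimization appear in [14]. These three works use independent samples. To our knowledge, the joint dependence (2) on volume and Markov mixing has not been identified before.

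Several of our tools are borrowed. Nested difference estimators appear in [15, 16], and discarding samples to reduce dependence is analyzed in [6]. Our update is a Mann iteration [17]. Its analysis is in the spirit of the transport bounds of [18], and uses the "merge or double" step of the refined basic coupling [19]. For comparison, the Euclidean sliding method of [20] pays a factor $6^n$ to separate $n$ components. Our lower bound adapts the chain constructions used for graph oracle models [21].

## 3 Problem settings

The graph is fixed, connected and undirected, with $m\ge2$ vertices. Agent $i$ has a finite irreducible aperiodic Markov chain $(Y_i^{(s)})_{s\ge0}$ with stationary law $\mu_i$. Its sampled operator is $F_i(\cdot,y):\mathbb R^d\to\mathbb R^d$, and $\bar F_i(x)=\mathbb E_{Y\sim\mu_i}F_i(x,Y)$. All Lipschitz constants refer to one norm $\|\cdot\|$.

**Assumption 1 (Operator).**

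(i) $\bar F$ is a $\beta$-contraction, with $\kappa=1/(1-\beta)\ge2$. Its fixed point satisfies $\|x_0-x^\star\|\le R$ for a common initial point $x_0$.

(ii) For all $i,y$, we have $\operatorname{Lip}(F_i(\cdot,y)-\bar F)\le\delta$ and $\operatorname{Lip}(\bar F_i-\bar F)\le\zeta$, where $\zeta\le\delta$.

(iii) For all $i,y$, we have $\|F_i(x^\star,y)-\bar F_i(x^\star)\|\le\sigma$.

**Assumption 2 (Sampling).** The chains are mutually independent, with arbitrary initial laws. From every state, the law of chain $i$ after $\tau\ge1$ transitions is within $1/4$ of $\mu_i$ in total variation.

**Remark 1.** No local or sampled operator needs to be contractive. The operator assumption of [1], with constants $L$ and $B$, gives $\delta\le2L$ and $\sigma\le2B$. If the local mean operators differ by constant vectors, however large, then $\zeta=0$.

**Computational model.** Every chain makes one transition per *tick*. A *step* consists of $H$ ticks followed by one exchange of messages between neighbors. During tick $s$, agent $i$ may evaluate $F_i(\cdot,Y_i^{(s)})$ at finitely many adaptively chosen points. It may store the answers, but it cannot inspect the sample or evaluate it later. The graph and all the parameter bounds are known. After $T$ steps, every agent outputs an estimate of $x^\star$.

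**Notations.** Put $\theta=\tau/H$. Let $V^+(r)$ be the largest size of a ball of radius $r$. Define $S^+$ and $\Gamma^-$ by (2), with $V^+$ in place of $V$. Let

$$D^-=\max_{A_0,A_1}\ \operatorname{dist}(A_0,A_1)\,\frac{\min\{|A_0|,|A_1|\}}{m},$$

where the maximum is over disjoint nonempty sets of agents. A family of graphs has *uniform growth* if $V^+(r)\le C_0V(r)$ for all $r$, with a fixed constant $C_0$. Examples are all vertex-transitive graphs and cubic grids of any fixed dimension.

Let $\nu\ge1$ satisfy $\mathbb E\|\sum_{k=1}^n\xi_k\|\le\nu\sqrt n$ for all independent centered vectors with $\|\xi_k\|\le1$. We may take $\nu=1$ in $\ell_2$, $\nu=\sqrt{2\log(2d)}$ in $\ell_\infty$, and $\nu=\sqrt d$ in any norm by John's theorem. The notation $\widetilde O$ hides powers of logarithms of $m,\kappa,\nu,1+\delta,R/\varepsilon,1+\sigma/\varepsilon$ and the inverse failure probability.

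## 4 Algorithm

Roam-SA keeps running averages $u^0,\dots,u^K$ with stepsizes $1,\frac12,\dots,2^{-K}$, where $K=\lceil\log_2\kappa\rceil$. Its current iterate is always

$$x=\sum_{k=0}^K\lambda_ku^k,\qquad \lambda_k=\frac{2^{-k}}{\sum_{l=0}^K2^{-l}}. \tag{3}$$

These averages and the recursion stack form a token, which is held by one agent at a time.

**Algorithm 1** Roam-SA

1. Set $u^k=x_0$ for every $k$.
2. Until $N$ updates have been made, average $F_i(x,Y)$ over an *anchor batch* to obtain $g$, and call $\mathrm{Task}(J,g)$.
3. Broadcast the iterate obtained after update $N$.

**Algorithm 2** $\mathrm{Task}(j,g)$

1. Store the current iterate as $\hat x$.
2. If $j=0$, the token holder $i$ uses its current sample $Y$. For each update assigned to this call, it sets
$$z=g+F_i(x,Y)-F_i(\hat x,Y),\qquad u^k\leftarrow u^k+2^{-k}(z-u^k)\quad(0\le k\le K).$$
3. If $j\ge1$, repeat eight times: average $F_i(x,Y)-F_i(\hat x,Y)$ over a *level-$j$ batch* to obtain $G$, and call $\mathrm{Task}(j-1,g+G)$.

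A level-$j$ batch has at least $64^j$ samples. When mixing is slow, small batches take one sample each from nearby agents that have not been used recently. Larger batches take well-separated samples from a ball. Anchor batches use all agents. The parameters and the deterministic schedule are given in Appendix A.

### 4.1 Main Results

**Theorem 1 (Finite-time convergence of Roam-SA).** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon\le R$ and $0<p<1$. In the model of Section 3, with probability at least $1-p$, every agent obtains a point within $\varepsilon$ of $x^\star$ after*

$$T=\widetilde O\left((1+\kappa\zeta)(D+\theta)+\nu\kappa\delta\,\Gamma+\frac{\theta\nu^2\kappa^2}{m}\Big(\delta^2+\frac{\sigma^2}{\varepsilon^2}\Big)\right) \tag{4}$$

*steps. Each edge carries $\widetilde O(1)$ vectors of $\mathbb R^d$ per step.*

**Theorem 2 (Lower bound).** *Fix any connected graph, any $\tau,H\ge1$, and parameters*

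$$16/\kappa\le\delta\le1,\qquad 0\le\zeta\le\delta,\qquad\sigma\ge0,\qquad0<\varepsilon\le R/3.$$

*Consider a randomized algorithm in the model of Section 3, with unlimited message size and at most $N_{\rm ev}$ evaluations per agent. Put $b=\lceil2\log_2(6m(N_{\rm ev}+1)\kappa)\rceil$, and let $d\ge\kappa b$. Suppose that, on every instance satisfying Assumptions 1 and 2 in $(\mathbb R^d,\|\cdot\|_\infty)$, all outputs are $\varepsilon$-accurate after $T$ steps with probability at least $2/3$. Then, for an absolute constant $c>0$,*

$$T\ge c\left(D+\theta+\kappa\zeta D^-+\frac{\kappa\delta\,\Gamma^-}{\sqrt b}+\frac{\theta\kappa^2}{m}\Big(\frac{\delta^2}{b}+\frac{\sigma^2}{\varepsilon^2}\Big)\right). \tag{5}$$

**Corollary 1 (Optimal complexity).** *In the setting of Theorem 2, the bounds (4) and (5) agree up to logarithmic factors, including logarithms of $d$ and $N_{\rm ev}$, in each of the following cases.*

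*(a) The graph has uniform growth, and either $\theta\le D$ or $\kappa\zeta\le1$. Constants may depend on $C_0$.*

*(b) The graph is arbitrary, $\theta\le1$ and $\kappa\zeta\le1$.*

*(c) The graph is a complete binary tree with every edge subdivided to the same length, and $\kappa\zeta\le1$. In this case $\Gamma=\widetilde\Theta(\sqrt{\min\{D,\theta\}})$.*

The estimates of $\Gamma$ in Appendix C show three tradeoffs.

(i) **One fast mixing process suffices to keep $\Gamma$ small.** On every graph, $\Gamma\le\sqrt{\min\{D,\theta\}}$. When $\kappa\zeta\le1$, the latency that multiplies the horizon is therefore at most the square root of the smaller delay.

(ii) **Growth determines the exchange rate.** Suppose that $V(r)\asymp(r+1)^k$ for $r<D$, and that $1\le\theta\le D$. Then

$$\Gamma\asymp\theta^{1-k/2}\quad(1\le k\le2),\qquad \Gamma\asymp1\quad(k\ge2).$$

On a ring, the term $\kappa\delta\Gamma$ is dominated by the other terms of (4). On large subdivided trees it can dominate them.

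(iii) **Local work has a square-root return on this term.** Once $H\ge\tau$, we have $\Gamma\asymp\sqrt{\tau/H}$ on every graph.

Each agent observes $HT$ samples. The leading term as $\varepsilon\to0$ is $\widetilde O(\tau\nu^2\kappa^2\sigma^2/(m\varepsilon^2))$, which has linear speedup and no graph factor.

### 4.2 Application in Decentralized Q-learning

Consider the fixed-behavior tabular model of [1, Section 4.2], with discount $\gamma$ and rewards bounded by $R_{\max}$. Let $J_i(s,a,s')$ be the stationary probability of a transition for agent $i$, and let $\bar J$ be the average over agents. Assume that $d_{\min}=\min_{s,a}\sum_{s'}\bar J(s,a,s')>0$. The target $Q^\star$ is the optimal Q-function of the aggregate MDP defined there.

**Corollary 2.** *Suppose the transition streams satisfy Assumption 2. Put*

$$\kappa=\frac{2}{(1-\gamma)d_{\min}},\qquad R=\frac{R_{\max}}{1-\gamma},\qquad \zeta=2\max_{i,s,a}\sum_{s'}|J_i-\bar J|(s,a,s').$$

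*For $0<\varepsilon\le R$, Roam-SA attains $\ell_\infty$ error $\varepsilon$ with probability at least $1-p$ in*

$$\widetilde O\Big((1+\kappa\zeta)(D+\theta)+\kappa\Gamma+\frac{\theta\kappa^2R^2}{m\varepsilon^2}\Big)$$

*steps. If the agents share their dynamics and behavior policy, then $\zeta=0$, whatever their private rewards.*

Theorem 2 concerns general operators, so we do not claim that this bound is optimal for Q-learning.

### 4.3 Analysis sketch

The estimate $z$ is a telescoping sum with one term per level. The noise in a level-$j$ term is about $\delta8^{-j}$ times the distance traveled during a level-$j$ task. If that distance grows only linearly with the number of updates, every level contributes the same small error.

The difficulty is that errors cause movement, which causes further errors. Contraction controls the distance to $x^\star$, but does not prevent rapid rotation around it. The mixture (3) damps movement at every time scale. Lemma 1 makes this quantitative and closes the feedback loop.

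A used sample may be correlated with the iterate, so the schedule lets an agent's chain mix before that agent joins another batch. Lemma 2 finds enough unused agents at every scale to continue in the meantime.

For the lower bound, the solution is a sequence of hidden sign vectors. Each vector can be sampled only after the previous one has been found, and its signal is too weak to identify from $S^+(r)$ samples. Each therefore costs $r+1$ steps.

## 5 Conclusion

Network growth and Markov mixing trade off through the quantity (2). This yields the optimal number of steps, up to logarithms, in the cases of Corollary 1.

Gaps remain on irregular graphs, and when both $\theta>D$ and $\kappa\zeta>1$. The lower bound is for $\ell_\infty$ and does not cover methods that replay stored samples. The algorithm needs independent chains and a schedule computed from the graph. Whether a pure gossip method can attain the same bound is open.

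## A Detailed Analysis of Roam-SA

### A.1 Preliminaries

Increase $\beta$ so that $\kappa=2^K$, and increase $\delta$ if necessary so that $\nu\kappa\delta\ge1$. Since $\Gamma\le D$, this changes (4) by at most a constant factor.

Put $q=1-1/(8K\kappa)$. Let $N$ be the least integer with $5\kappa Rq^N\le\varepsilon$, so $N=\widetilde O(\kappa)$. Let $J\ge1$ be the least integer with $8^J>\nu\kappa\delta$. Set

$$\omega=\nu+\sqrt{2\log\frac{2N(J+1)}p},\qquad h=\frac1{920\,\delta\omega K(J+1)},$$

$$n_j=64^j,\qquad n_\star=\big\lceil200\,\omega^2\kappa^2(\delta+\sigma/\varepsilon)^2\big\rceil,\qquad r_j=\lfloor8^{j+1}\Gamma\rfloor .$$

Number the level-0 calls $\ell=0,1,\dots$. Update $t$ produces $x_{t+1}$ from $x_t$, and is assigned to call $\ell$ when $\lfloor\ell h\rfloor\le t<\lfloor(\ell+1)h\rfloor$. A call may receive no updates.

A level-$j$ task whose first level-0 call is $\ell$ starts at the iterate with index $t'=\lfloor\ell h\rfloor$. Every update $t$ in it satisfies $t+1\le(\ell+8^j)h$, while $t'+1>\ell h$. Hence

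$$0\le t-t'\le8^jh\le\kappa. \tag{6}$$

The number of anchor batches is $P=\lceil N/(8^Jh)\rceil=\widetilde O(1)$. There are at most $P\,8^{J-j+1}$ level-$j$ batches.

### A.2 Movement of the iterates

Let $z_t$ be the vector used in update $t$. For $t<0$, put $x_t=z_t=x_0$. For all $t$, define $e_t=z_t-\bar F(x_t)$.

**Lemma 1 (Error and displacement).** *If $\|e_t\|\le Eq^t$ for all integers $t<t_0$, then for all $t\le t_0$ and all integers $0\le n\le\kappa$,*

$$\|x_t-x^\star\|\le\tfrac52\kappa Eq^t,\qquad \|x_t-x_{t-n}\|\le102\,KnEq^t .$$

*Proof.* Write $\alpha_k=2^{-k}$, so that $\alpha_k/2\le\lambda_k\le\alpha_k$. Unrolling the averages gives, for every integer $t$,

$$x_{t+1}=\sum_{l\ge0}\pi_lz_{t-l},\qquad \pi_l=\sum_k\lambda_k\alpha_k(1-\alpha_k)^l .$$

The weights $\pi_l$ are nonincreasing and sum to one. For $1\le n\le\kappa$, choose $1\le k\le K$ with $n\le2^k\le2n$. Then

$$\sum_{l\ge n}\pi_l\ge\lambda_k(1-\alpha_k)^n\ge\frac1{4n}\cdot\frac14 . \tag{7}$$

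Since $1-q\le\alpha_k/2$ for all $k$,

$$\Phi:=\sum_l\pi_lq^{-l-1}=\sum_k\frac{\lambda_k\alpha_k}{\alpha_k-(1-q)}\le1+2(K+1)(1-q)\le1+\frac1{2\kappa}.$$

Thus $\Phi\le5/4$ and $\beta\Phi\le1-1/(2\kappa)$. Bernoulli's inequality gives $q^{-n}\le4/3$ for $n\le2\kappa$.

Define the finite quantities

$$X=\sup_{t\le t_0}q^{-t}\|x_t-x^\star\|,\qquad U(n)=\sup_{t\le t_0}q^{-t}\|x_t-x_{t-n}\|.$$

The recursion gives $X\le\Phi(\beta X+E)$. Hence $X\le\frac52\kappa E$, which is the first claim. For $n\le2\kappa$ and $t<t_0$, it follows that

$$U(n)\le\tfrac73X\le6\kappa E,\qquad \|z_t-z_{t-n}\|\le\big(\beta U(n)+\tfrac73E\big)q^t. \tag{8}$$

Fix $1\le n\le\kappa$. Put $d_l=\pi_{l+n}/2$ for $l\ge0$, and $d_l=0$ for $l<0$. By monotonicity, $c_l=\pi_l-d_l-d_{l-n}\ge0$. Two adjacent differences of lag $n$ add up to one difference of lag $2n$, so

$$x_{t+1}-x_{t+1-n}=\sum_{l\ge0}c_l(z_{t-l}-z_{t-l-n})+\sum_{l\ge0}d_l(z_{t-l}-z_{t-l-2n}).$$

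Let $\psi=\sum_ld_lq^{-l-1}$. By (7), $\psi\ge1/(32n)$. Also,

$$\sum_lc_lq^{-l-1}=\Phi-\psi-q^{-n}\psi\le\Phi-2\psi .$$

Applying (8) to both sums gives

$$U(n)\le(\Phi-2\psi)\beta U(n)+\psi\beta U(2n)+3E .$$

Using $\beta\Phi\le1$ and $\beta\ge1/2$, we obtain

$$\frac{U(n)}n\le\frac{U(2n)}{2n}+96E .$$

After at most $K$ doublings, the lag lies in $[\kappa,2\kappa)$, where (8) bounds the ratio by $6E$. Therefore $U(n)\le(96K+6)nE\le102KnE$. □

### A.3 Scheduling fresh samples

If $r_j<D$, then $r_j+1>8^{j+1}\Gamma\ge8^{j+1}(r_j+1)/\sqrt{S(r_j)}$. Consequently,

$$r_j\ge D\quad\text{or}\quad V(r_j)\Big(1+\frac{r_j+1}\theta\Big)>64\,n_j . \tag{9}$$

Divide the levels $1,\dots,J$ into three classes.

- Level $j$ is *global* if $8^j\zeta>\delta\omega$.
- It is a *team level* if it is not global, $r_j+1\le\theta$, and $32n_j\le m$.
- Otherwise it is a *ball level*.

The team levels form an initial segment $1,\dots,j_*$, with $j_*=0$ if there are none. By (9), every team level satisfies $V(r_j)\ge32n_j$.

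Put $\Delta_j=8^{j+2}\Gamma$. A *0-team* is one agent. A *$j$-team* is a disjoint union of eight $(j-1)$-teams and eight *crews* of $n_j$ agents, with all pairwise graph distances at most $\Delta_j$. By induction, a $j$-team has at most $16n_j$ members.

**Lemma 2 (Existence of teams).** *The graph contains a $j_*$-team.*

*Proof.* We construct nested partitions in which each level-$j$ cell $C$ has pairwise distances at most $\Delta_j$ and contains at least $|C|/(32n_j)$ disjoint $j$-teams. Singletons serve for $j=0$.

Let $1\le j\le j_*$. Choose a maximal set of centers with pairwise distances greater than $2r_j+\Delta_{j-1}$. An old cell meets at most one of the radius-$r_j$ balls around these centers. If it meets one, assign it to that center. Otherwise assign it to a center within $2r_j+\Delta_{j-1}$ of one of its points, which exists by maximality. Merge the cells assigned to each center.

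A new cell $C$ has pairwise distances at most $4r_j+4\Delta_{j-1}\le\Delta_j$. It contains a ball of radius $r_j$, so $y:=|C|/(32n_j)\ge1$. Its old cells supply at least $64y$ disjoint $(j-1)$-teams. Select $8\lceil y\rceil$ of them and divide them into groups of eight. The total size of $\lceil y\rceil$ complete $j$-teams is at most $2y\cdot16n_j=|C|$. Hence the other agents of $C$ suffice to fill all the crews. □

Fix one $j_*$-team, and start the token at one of its members. Every level-$j_*$ task uses this team. A task at a team level takes its eight batches from its eight crews, with one sample per member. After each batch, it passes the token to a member of the next subteam, which runs the next subtask.

A ball-level batch uses the radius-$r_j$ ball around the token holder, with $\lceil n_j/V(r_j)\rceil$ samples per agent. Global and anchor batches use all agents, with $\lceil n_j/m\rceil$ and $\lceil n_\star/m\rceil$ samples per agent, respectively. Query points travel outward, and sums return, along a shortest-path tree. Relaying requires no evaluations. Each message contains $O(K+J)$ vectors.

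Let $n_{\rm tot}$ be the total number of batch samples, and put $\tau'=\tau\lceil\log_2(2n_{\rm tot}/p)\rceil=\widetilde O(\tau)$. In ball, global and anchor batches, the participants sample simultaneously. All evaluations pause for $\tau'$ ticks before each such sampling time, and once more after the last.

Every level-$j_*$ task is therefore preceded by a pause, and within it each crew member evaluates during only one tick. It follows that every batch sample is taken at least $\tau'$ ticks after time zero and after any earlier tick at which that agent evaluated.

**Lemma 3 (Duration).** *The length of this schedule satisfies (4).*

*Proof.* If there is a team level, then $\theta\ge1$ and $\Gamma\ge1/\sqrt2$. A team batch, including the token move, thus takes $O(\Delta_j+1)=O(8^j\Gamma)$ steps.

A ball batch takes $\widetilde O(r_j+\theta+\theta n_j/V(r_j))$ steps. When $r_j=0$ it needs no communication, and we count its ticks as fractions of a step. We claim that the cost is

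$$\widetilde O(8^j\Gamma+\theta n_j/m).$$

Suppose first that $r_j=0$. Then $8^{j+1}\Gamma<1$. Together with $\Gamma^2\ge\theta/(1+\theta)$, this gives $\theta\le2\Gamma^2$. Therefore $\theta n_j\le2(8^j\Gamma)^2\le8^j\Gamma$.

Suppose next that $r_j\ge1$, so $r_j+1=O(8^j\Gamma)$. As this is neither a global nor a team level, $\theta\le\max\{r_j+1,\,32\theta n_j/m\}$. By (9), the quantity $\theta n_j/V(r_j)$ either equals $\theta n_j/m$ or is at most $(\theta+r_j+1)/64$. The claim follows.

A global batch takes $\widetilde O(D+\theta+\theta n_j/m)$ steps. The number of batches at a global level is at most

$$P\,8^{J-j+1}\le8P\,8^J\zeta/(\delta\omega)\le64P\kappa\zeta .$$

Summing over the levels gives

$$\widetilde O\big(8^J\Gamma+\theta\,64^J/m+\kappa\zeta(D+\theta)\big).$$

The anchor batches and final broadcast add $\widetilde O(D+\theta+\theta n_\star/m)$. Each level-0 call takes one tick, which we charge to the preceding batch. Substituting $8^J\le8\nu\kappa\delta$ and the value of $n_\star$ gives (4). □

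### A.4 Proof of Theorem 1

It remains to prove accuracy.

**Independence.** Assumption 2 implies total variation distance at most $2^{-k}$ after $k\tau$ transitions [22, Section 4.5]. List in time order the states at which evaluations occur. Their times are deterministic. By independence and the Markov property, the conditional law of a batch sample, given the earlier listed states, is within $p/(2n_{\rm tot})$ of $\mu_i$.

Replacing these conditional laws by $\mu_i$ changes the joint law by at most $p/2$. We work under the modified law. Given the history before a batch, its query points are then fixed, and its samples are independent and stationary.

**Concentration.** Consider $n$ independent centered vectors of norm at most $a$. By the definition of $\nu$ and McDiarmid's inequality, their average has norm at most $a\omega/\sqrt n$, except with probability $p/(2N(J+1))$.

The centered terms of a difference batch have norm at most $2\delta\|x-\hat x\|$. Those of an anchor batch have norm at most $\sigma+2\delta\|x-x^\star\|$. Each of the $N$ vectors $z_t$ is formed from $J+1$ batches. With probability at least $1-p/2$, all these batches satisfy the concentration bound. Fix such an outcome.

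**Induction.** We show that $\|e_t\|\le Eq^t$ for all $t<N$, with $E=2R$. For $t<0$, this follows from $\|x_0-\bar F(x_0)\|\le2R$.

Let $0\le t<N$, and assume the bound at all earlier times. Let $\hat x_j$ be the starting point of the level-$j$ task containing update $t$, and put $\hat x_{-1}=x_t$. Lemma 1, (6) and the triangle inequality give

$$\|\hat x_{j-1}-\hat x_j\|\le115K\,8^jh\,Eq^t=\frac{8^jEq^t}{8\delta\omega(J+1)}\qquad(0\le j\le J). \tag{10}$$

The vector $z_t$ is the sum of an estimate of $\bar F(\hat x_J)$ and estimates of $\bar F(\hat x_{j-1})-\bar F(\hat x_j)$ for $0\le j\le J$. Its error has three parts.

1. The level-0 error is at most $\delta\|x_t-\hat x_0\|$ for every sample. The centered error at level $j\ge1$ is at most $2\delta\omega8^{-j}\|\hat x_{j-1}-\hat x_j\|$. By (10), these sum to at most $Eq^t/4$.

2. Global and anchor batches are unbiased. At any other level, the bias is at most $\zeta\|\hat x_{j-1}-\hat x_j\|$, and $8^j\zeta\le\delta\omega$. These biases sum to at most $Eq^t/8$.

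3. Lemma 1 and (6) give $\|\hat x_J-x^\star\|\le\frac{10}3\kappa Eq^t$. Since $t<N$, we also have $Eq^t>2\varepsilon/(5\kappa)$. The anchor error is therefore at most
$$\frac{\omega\kappa(7\delta+3\sigma/\varepsilon)}{\sqrt{n_\star}}\,Eq^t\le\tfrac12Eq^t .$$

The total is less than $Eq^t$, which completes the induction. Lemma 1 now yields $\|x_N-x^\star\|\le5\kappa Rq^N\le\varepsilon$. Under the original law, the failure probability is at most $p$. □

## B Proof of the Lower Bound

Translate and rescale so that $x_0=0$ and $R=1$. Unused coordinates are mapped to zero. Steps are numbered from zero, and outputs are produced at the start of step $T$.

### B.1 A chain of hidden vectors

Let $0<a\le1/2$, and let $M$ be an integer with $1\le M\le\kappa a$. Use $M$ blocks $x^{(1)},\dots,x^{(M)}\in\mathbb R^b$. Draw independent uniform vectors $\chi_1,\dots,\chi_M\in\{\pm1\}^b$. Define $g_1\equiv1$ and

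$$g_{\ell+1}(x)=\min\Big\{1,\max\big\{0,\min_c\chi_{\ell,c}\,x^{(\ell)}_c\big\}\Big\},$$

$$\bar F(x)^{(\ell)}=(\beta-a)x^{(\ell)}+a\,g_\ell(x)\chi_\ell . \tag{11}$$

Each $g_\ell$ is 1-Lipschitz and $a\le\beta$, so $\bar F$ is a $\beta$-contraction in $\ell_\infty$. Block $\ell$ of its fixed point is $(1+1/(\kappa a))^{-\ell}\chi_\ell$. These coefficients lie in $[1/e,1]$.

Say that $x$ *hits* $\ell$ if $\operatorname{sign}(x^{(\ell)})=\chi_\ell$. Then $g_{\ell+1}(x)=0$ unless $x$ hits $\ell$. Since $\varepsilon\le1/3<1/e$, every accurate output hits $M$.

In a *censored run*, we replace $g_{\ell+1}$ by zero in the oracle answers, at prescribed agents and steps.

**Lemma 4 (Censoring).** *Suppose that, in a censored run, each of the following events has probability at most $2^{1-b/2}$:*

- *for given $i,k,\ell$, the $k$-th query of agent $i$ hits $\ell$ while $g_{\ell+1}$ is censored there;*
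- *the output of one designated agent hits $M$.*

*Then the uncensored algorithm succeeds with probability at most $1/3$, averaged over the instance.*

*Proof.* The union of these events has probability at most $m(N_{\rm ev}+1)\kappa\,2^{1-b/2}\le1/3$. Outside it, censoring changes no answer. The two runs then coincide, and the designated output is inaccurate. □

### B.2 The tradeoff term

**Lemma 5.** *For every integer $r\ge0$,*

$$T\ge(r+1)\left\lfloor\frac{\kappa\delta}{16\sqrt{b\,S^+(r)}}\right\rfloor . \tag{12}$$

*Proof.* Put $\eta=1/(2\sqrt{bS^+(r)})$, $a=\delta\eta/8$ and $M=\lfloor\kappa a\rfloor$. We may assume $M\ge1$.

Let $\mu$ be the law of $\xi\in\{\pm1\}^{Mb}$ with independent coordinates and $\mathbb E\xi^{(\ell)}=\eta\chi_\ell$. Each chain starts from $\mu$. At every tick it is redrawn from $\mu$ with probability $\min\{1,2/\tau\}$, and otherwise stays fixed. This satisfies Assumption 2.

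Put $\varphi(x)=\max\{0,1-3g_{M+1}(x)\}$, and give every agent the operator

$$F(x,\xi)^{(\ell)}=\bar F(x)^{(\ell)}+\frac\delta8\,\varphi(x)g_\ell(x)\big(\xi^{(\ell)}-\eta\chi_\ell\big). \tag{13}$$

Its mean is (11). The product $\varphi g_\ell$ is 4-Lipschitz, so $\operatorname{Lip}(F-\bar F)\le\delta$. Also $\varphi(x^\star)=0$. Assumption 1 therefore holds even with $\zeta=\sigma=0$.

Suppose that $T<M(r+1)$. Censor $g_{\ell+1}$ at all agents before step $\ell(r+1)$, for $1\le\ell\le M$. Then $\varphi$ is replaced by 1 throughout, and block $\ell$ of an answer is

$$(\beta-a)x^{(\ell)}+\tfrac\delta8\,g_\ell(x)\xi^{(\ell)},$$

with the second term absent before step $(\ell-1)(r+1)$.

Fix an agent and $\ell$. Before step $\ell(r+1)$, its view depends on $\chi_\ell$ only through values of $\xi^{(\ell)}$ seen within distance $r$, during the window of $r+1$ steps starting at $(\ell-1)(r+1)$. Let $Z$ be the number of draws from $\mu$ present in this ball and window. It counts the states at the start of the window and the later redraws. Thus it is a sum of independent $\{0,1\}$ variables, with $\mathbb EZ\le2S^+(r)$.

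Let $\mathbb P_0$ be the law under which block $\ell$ of these draws is unbiased, and let $\Lambda=d\mathbb P/d\mathbb P_0$. Using $e^x-1\le2x$ on $[0,1]$,

$$\mathbb E_0\Lambda^2=\mathbb E(1+\eta^2)^{bZ}\le\mathbb E\,e^{Z/(4S^+(r))}\le e^{\mathbb EZ/(2S^+(r))}\le e .$$

Under $\mathbb P_0$, the view is independent of $\chi_\ell$. Any point computed from it therefore hits $\ell$ with probability at most $2^{-b}$. By Cauchy–Schwarz, the probability under $\mathbb P$ is at most $\sqrt{e\,2^{-b}}\le2^{1-b/2}$. This covers both kinds of event in Lemma 4, and contradicts the success probability $2/3$. □

Apply (12) at a radius attaining $\Gamma^-$. Since $r+1\le D$ and $\lfloor y\rfloor\ge y-1$,

$$T+D\ge\frac{\kappa\delta\,\Gamma^-}{16\sqrt b}. \tag{14}$$

At $r=T$, the floor in (12) must vanish. Since $S^+(T)\le m(1+(T+1)/\theta)$,

$$T+1+\theta\ge\frac{\theta\kappa^2\delta^2}{256\,bm}. \tag{15}$$

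### B.3 The remaining terms

These terms follow from standard constructions.

**Diameter.** Take two agents at distance $D$. Give the first the scalar operator $\beta x\pm m/\kappa$, and give all other agents $\beta x$. The fixed point is $\pm1$, and the second agent cannot learn its sign in fewer than $D$ steps. Hence $T\ge D$.

**Initial mixing.** Use (13) with $M=1$, $\eta=1/2$ and $a=\delta/16\ge1/\kappa$. Let each chain's state be a queue of $\tau$ sign vectors, initially all equal to $\mathbf 1$. The operator uses the front vector. A transition removes it and appends an independent draw from $\mu$. This chain is irreducible, aperiodic and exactly stationary after $\tau$ transitions.

If $TH\le\tau$ and $g_2$ is censored, all answers are independent of $\chi_1$. Lemma 4 gives $T>\theta$.

**Heterogeneity.** Let $A_0,A_1$ attain $D^-$, and let $\Delta$ be their distance. Put $a=\zeta\min\{|A_0|,|A_1|\}/m$ and $M=\lfloor\kappa a\rfloor$. Write $A_\ell$ for $A_{\ell\bmod2}$. If $M\ge1$, use the noiseless operators

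$$F_i(x)^{(\ell)}=(\beta-a)x^{(\ell)}+\frac{m\,\mathbf 1\{i\in A_\ell\}}{|A_\ell|}\,a\,g_\ell(x)\chi_\ell .$$

Their average is (11), and $\operatorname{Lip}(F_i-\bar F)\le\zeta$.

Censor $g_{\ell+1}$ on $A_{\ell+1}$ before step $\ell\Delta$. Until then, $\chi_\ell$ affects answers only on $A_\ell$, and only from step $(\ell-1)\Delta$ onward. The views on $A_{\ell+1}$ before step $\ell\Delta$ are therefore independent of $\chi_\ell$. Designating an agent of $A_{M+1}$ in Lemma 4 gives $T\ge M\Delta$. Thus, also when $M=0$,

$$T+D\ge\kappa\zeta D^-. \tag{16}$$

**Additive noise.** If $\kappa\sigma<8\varepsilon$, the last term of (5) is $O(\theta)$. Otherwise put $\eta=4\varepsilon/(\kappa\sigma)\le1/2$. Use the scalar operator $\beta x+\sigma\xi/2$, where $\xi\in\{\pm1\}$ has mean $\pm\eta$ and is redrawn as in Lemma 5. The fixed points are $\pm2\varepsilon$.

One draw contributes relative entropy at most $4\eta^2$ between the two instances. The expected number of draws is at most $m(1+2T/\theta)$. Success on both instances requires total variation distance at least $1/3$, and hence relative entropy at least $2/9$ by Pinsker's inequality. Therefore

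$$2T+\theta\ge\frac{\theta\kappa^2\sigma^2}{288\,m\varepsilon^2}. \tag{17}$$

Combining (14)–(17) with $T\ge\max\{D,\theta\}$ proves Theorem 2. □

## C Graph Estimates and Specializations

### C.1 Estimates of $\Gamma$

Connectivity gives $V(r)\ge r+1$ for $r<D$, and $V^+(0)=1$. Hence

$$\Big(1+\frac1\theta\Big)^{-1/2}\le\Gamma^-\le\Gamma\le\Big(\frac1D+\frac1\theta\Big)^{-1/2}. \tag{18}$$

This proves statements (i) and (iii) of Section 4.1.

If $V(r)\asymp(r+1)^k$, the ratio in (2) has order $y^{1-k/2}$ for $y=r+1\le\theta$, and order $\sqrt\theta\,y^{(1-k)/2}$ for $y\ge\theta$. Maximizing gives statement (ii). For $k\ge2$ the ratio is bounded for every $\theta$.

### C.2 Proof of Corollary 1

(a) Uniform growth gives $\Gamma^-\ge\Gamma/\sqrt{C_0}$. Under either hypothesis, $(1+\kappa\zeta)(D+\theta)=O(D+\theta+\kappa\zeta D)$. It remains to compare $D^-$ with $D$.

If $V^+(D/4)>m/4$, take the radius-$D/4$ balls around two vertices at distance $D$. Each has at least $m/(4C_0)$ vertices, so $D^-\ge D/(8C_0)$.

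Otherwise we use region growing [23]. Put $\Delta=\lfloor D/(4\log_2m)\rfloor$. Choose a remaining vertex, and let $C_k$ be the set of remaining vertices within distance $k\Delta$ of it, measured in the original graph. Some $k\le\log_2m$ satisfies $|C_{k+1}|\le2|C_k|$. Keep $C_k$ as a core, remove $C_{k+1}$, and repeat.

The cores are more than $\Delta$ apart and together contain at least $m/2$ vertices. Each has at most $m/4$ vertices. They can therefore be divided into two groups with at least $m/8$ vertices each. This gives $D^-\ge D/(32\log_2m)$.

(b) By (18), both $\Gamma$ and $\Gamma^-$ have order $\sqrt\theta$.

(c) Let each edge have length $\ell$ after subdivision. Then $D\le2\ell\log_2m$, and $V^+(r)\le3(r+1)$ for $r<\ell/2$. Taking $r+1=\min\{\lceil\theta\rceil,\lceil\ell/2\rceil\}$ gives $\Gamma^-\ge\sqrt{\min\{\theta,\ell\}/12}$. This matches the upper bound in (18) up to a factor $O(\sqrt{\log m})$. □

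### C.3 Proof of Corollary 2

For a transition $y=(s,a,s')$, the sampled operator is

$$F_i(Q,y)=Q+e_{s,a}\Big(r_i(s,a)+\gamma\max_{a'}Q(s',a')-Q(s,a)\Big).$$

By [1, Appendix B.2], the averaged mean operator contracts in $\ell_\infty$ with factor $1-(1-\gamma)d_{\min}$, each $F_i(\cdot,y)-I$ is $(1+\gamma)$-Lipschitz, and $\|Q^\star\|_\infty$ and $\|F_i(Q^\star,y)\|_\infty$ are at most $R$. We may therefore take $x_0=0$, $\delta=4$ and $\sigma=2R$.

Up to a constant, coordinate $(s,a)$ of $\bar F_i-\bar F$ equals

$$\sum_{s'}(J_i-\bar J)(s,a,s')\Big(\gamma\max_{a'}Q(s',a')-Q(s,a)\Big).$$

Its Lipschitz constant is at most the stated $\zeta$, which is at most 4. Theorem 1 with $\nu=\sqrt{2\log(2d)}$ gives the result. □
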